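# SENDER-RECEIVER ALIGNMENT UNDER LIMITED INDEPENDENCE: SPARSITY THRESHOLDS FROM GRAPHS OF LARGE GIRTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How sparse can a directed network be before the alignment of its sending and receiving roles becomes impossible to estimate? For directed random dot product graphs, Anonymous (2026) proves a central limit theorem for the effective shared dimension above average degree $n^{1/2}$, and conjectures that $k$ bias corrections lower this threshold to $n^{1/(2k+2)}$. We study these thresholds when the edges are only $K$-wise independent given the latent positions. For $m=\lfloor K/2\rfloor\ge2$, we give an estimator with the same Gaussian limit whenever the degree grows faster than $n^{1/m}$.

Our main result is a lower bound, valid when the latent dimension is a sufficiently large multiple of four. For $K=4,5$ and degree $o(n^{1/2})$, we construct a single random binary network that follows two fixed co-blockmodels, one perfectly aligned and one almost unaligned. For general $K$, we rule out consistent estimation at every degree exponent below that attained by graphs with no cycle of length at most $2m$. The exponent $1/m$ is therefore optimal for $m=2,3,5$, within a factor $3/2$ of optimal for all $m$, and optimal for all $m$ if Erdős's girth conjecture holds.

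## 1 INTRODUCTION

The nodes of a directed network act both as senders and as receivers, and the two roles may have much or little in common. Anonymous (2026) measures their overlap by the *effective shared dimension* $\Psi_F\in[0,d]$ of a $d$-dimensional directed random dot product graph (DRDPG). Its spectral estimate is asymptotically normal once the average degree grows faster than $n^{1/2}$. That paper attributes the threshold to bias, predicts that successive corrections will move it to $n^{1/4},n^{1/6},\dots$, and notes that independence of the edges is doubtful in some of its data.

To see how far these results can be pushed, we keep the edge probabilities of the DRDPG but assume only that every $K$ edges are conditionally independent. This retains every moment identity of order at most $K$, and such identities are what a bias correction of finite order relies on. We write $m=\lfloor K/2\rfloor$ throughout.

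We first show that, for $m\ge2$, the central limit theorem is attainable above degree $n^{1/m}$ (Section 3). Thus the original estimator needs only four-wise independence, and the $k$th conjectured threshold is reached under $(4k+4)$-wise independence.

Our main contribution is a converse (Sections 4 and 5). In every sufficiently large dimension divisible by four, we construct two fixed models, one with $\Psi_F=d$ and one with $\Psi_F=O(K^2)$. Under five-wise independence they can generate *exactly the same* random network at any degree $o(n^{1/2})$. In this class, then, $n^{1/2}$ separates root-$n$ inference from the absence of any consistent estimator. For larger $K$, the two models can be made asymptotically indistinguishable at every degree exponent below the extremal one for graphs of girth greater than $2m$. This determines the critical exponent for $K\in\{4,5,6,7,10,11\}$.

The study of $K$-wise independent random graphs goes back to Alon & Nussboim (2008). They bound the spectral norm of the noise by the trace method, as we do, and use a hidden bipartition to construct disconnected pairwise independent graphs. Caragiannis et al. (2024) consider related questions for random formulae.

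The closest work to ours is Doron et al. (2020), who observe that a hidden bipartition samples the edges of a graph of girth greater than $K$ in a $K$-wise independent way. Their edge probabilities vanish outside that fixed graph, and their example on the complete graph is three-wise independent. In a DRDPG, order $n^2$ pairs have positive probability, and every short cycle among them must appear with exactly the right probability. Achieving this in a sparse binary network, for two sets of latent positions at once, is the main difficulty.

Several of our tools are borrowed. The upper bound combines the projector expansion of Xia (2021) with extrapolation in the noise level, in the spirit of Cook & Stefanski (1994). The lower bound uses the regular-subgraph argument of Alon et al. (1984), the flow polynomial of Tutte (1954), and a version of the repair of almost independent distributions due to Alon et al. (2003).

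## 2 THE DIRECTED RANDOM DOT PRODUCT GRAPH WITH LIMITED INDEPENDENCE

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be compact, with $\mathbf x^\top\mathbf y\in[0,1]$ on $\mathcal X\times\mathcal Y$. Let $F$ be a distribution on $\mathcal X\times\mathcal Y$ and let $\rho_n\in(0,1]$.

**Definition 1** ($K$-wise independent DRDPG)**.** The class $\mathrm{DRDPG}_K(F,\rho_n)$ consists of all joint laws of positions $(\mathbf x_i,\mathbf y_i)_{i\le n}$ and a matrix $\mathbf A\in\{0,1\}^{n\times n}$ with zero diagonal such that:

- the positions are i.i.d. with law $F$;
- given the positions, $\mathbf A_{ij}\sim\mathrm{Bernoulli}(\rho_n\mathbf x_i^\top\mathbf y_j)$ for $i\ne j$, and any $K$ of these entries are independent.

These classes shrink as $K$ grows, and all contain the usual DRDPG. Write $\Delta_x=\mathbb E[\mathbf x\mathbf x^\top]$, $\Delta_y=\mathbb E[\mathbf y\mathbf y^\top]$ and $\Delta_{xy}=\Delta_{yx}^\top=\mathbb E[\mathbf x\mathbf y^\top]$. We need one assumption:

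**A1.** The matrices $\Delta_x$ and $\Delta_y$ are invertible.

The effective shared dimension is
$$\Psi_F=\mathrm{tr}\big(\Delta_x^{-1}\Delta_{xy}\Delta_y^{-1}\Delta_{yx}\big).$$
Equivalently, it is the sum of the squared cosines of the principal angles between the spans in $L^2(F)$ of the coordinates of $\mathbf x$ and of $\mathbf y$. Its degree-free version $\Psi_F^\circ$ is obtained by first dividing $\mathbf x$ and $\mathbf y$ by the expected out- and in-degree. The two agree when these degrees are constant.

Let $\mathbf P=(\rho_n\mathbf x_i^\top\mathbf y_j)_{i,j}$. For a matrix $\mathbf M$, let $f(\mathbf M)$ be the trace of the product of the projections onto its leading $d$ left and right singular vectors. The estimator of Anonymous (2026) is $f(\mathbf A)$. Proposition 8 of that paper, which concerns only the positions, states that under **A1**
$$n^{1/2}\big(f(\mathbf P)-\Psi_F\big)\to\mathcal N(0,\tau_F^2),\tag{1}$$
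where, with $\mathbf T=\Delta_x^{-1}\Delta_{xy}\Delta_y^{-1}$,
$$\tau_F^2=\mathrm{Var}\big(2\mathbf x^\top\mathbf T\mathbf y-\mathbf x^\top\mathbf T\Delta_{yx}\Delta_x^{-1}\mathbf x-\mathbf y^\top\mathbf T^\top\Delta_{xy}\Delta_y^{-1}\mathbf y\big).$$

## 3 A BIAS CORRECTION BY THINNING

Let $\mathbf A^{(s)}$ be obtained by keeping each edge of $\mathbf A$ independently with probability $1/s$. Thinning leaves the target unchanged and multiplies the $r$th bias term by $s^r$. Extrapolating to $s=0$ gives the estimator
$$\boxed{\widehat\Psi_k:=\sum_{s=1}^{k+1}(-1)^{s-1}\binom{k+1}{s}f\big(\mathbf A^{(s)}\big).}$$
In particular $\widehat\Psi_0=f(\mathbf A)$. All proofs are given in Appendix A.

**Theorem 1.** *Let $m\ge2$ and $k=\lceil m/2\rceil-1$. Suppose that **A1** holds and $n\rho_n=\omega(n^{1/m})$. Then, for every sequence of laws in $\mathrm{DRDPG}_{2m}(F,\rho_n)$,*
$$n^{1/2}(\widehat\Psi_k-\Psi_F)\to\mathcal N(0,\tau_F^2).$$

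Taking $m=2k+2$ gives the conjectured threshold $n^{1/(2k+2)}$, with extrapolation in place of the analytic correction proposed by Anonymous (2026).

## 4 TWO CO-BLOCKMODELS WITH MATCHING MOMENTS

Our examples are stochastic co-blockmodels (Rohe et al., 2016) of the following form.

**The layered co-blockmodel.** Let $\Lambda$ be a finite list of points $z=(z^+,z^-)\in[0,\infty)^2$, where repeated points count as different members. Each node $i$ receives a uniform layer $\ell_i\in\mathbb Z_4$ and uniform signs $\xi_{iz}\in\{\pm1\}$ for $z\in\Lambda$, all independently.

Call $e=(i,j)$ a *link* if $\ell_j=\ell_i+1$. Ignoring directions, the links form the complete bipartite graph between the nodes in even layers and those in odd layers. Put $z_e=z^+$ if $\ell_i$ is even and $z_e=z^-$ otherwise. Only links can be edges, and they have probabilities
$$\mathbf P_e=\frac{\rho_n}{2}(1+\eta h_e),\qquad h_e=\sum_{z\in\Lambda}z_e\,\xi_{iz}\xi_{jz},\tag{2}$$
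where $\eta>0$ is a constant small enough that $\eta|h_e|\le1/2$.

**Proposition 2.** *Let $d_K=2(K+1)(K+2)$, and let $d>d_K$ be a multiple of four. There are lists $\Lambda_0,\Lambda_1$, with associated functions $h^0,h^1$, such that:*

(i) *For all sufficiently small $\eta$, the models (2) have latent distributions $F_0,F_1$ of dimension $d$ that satisfy **A1**, and*
$$\Psi_{F_0}=\Psi^\circ_{F_0}=d_K,\qquad \Psi_{F_1}=\Psi^\circ_{F_1}=d.$$

(ii) *Given the layers, $\mathbb E\prod_{e\in S}h^0_e=\mathbb E\prod_{e\in S}h^1_e$ for every set $S$ of at most $K$ links.*

**Example: Three-wise independence.** Give each node both sets of signs, and draw the links independently with probabilities $\frac{\rho_n}{2}(1+\eta h_e^0+\eta h_e^1)$. Any three links form a forest. On a forest, averaging over the signs of one model, one leaf at a time, removes that model's contribution. The same network therefore follows both $\mathrm{DRDPG}_3(F_0,\rho_n)$ and $\mathrm{DRDPG}_3(F_1,\rho_n)$, at any density.

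For $K\ge4$ this example fails, because the hidden signs create too many four-cycles.

## 5 A LOWER BOUND

To remove the surplus of cycles we use graphs that have none. Let $nD_m(n)$ be the largest number of edges in a bipartite graph on $n$ vertices with no cycle of length at most $2m$, and put
$$\gamma_m=\liminf_{n\to\infty}\frac{\log D_m(n)}{\log n}.$$
The Moore bound gives $D_m(n)=O(n^{1/m})$. Projective planes and generalised polygons attain this order for $m=2,3,5$ (Benson, 1966), and $\gamma_m\ge2/(3m-2)$ for all $m\ge2$ (Lazebnik et al., 1995). The girth conjecture of Erdős (1964) would give $\gamma_m=1/m$ for all $m$.

**Theorem 3.** *Let $m\ge2$ and $K=2m+1$, and let $d>d_K$ be a multiple of four. Take $F_0,F_1$ from Proposition 2, with $\eta$ sufficiently small in terms of $m$ and $d$. In each case below, for all large $n$, there are laws $\mathbb P_\iota\in\mathrm{DRDPG}_K(F_\iota,\rho_n)$, $\iota=0,1$, with the stated property.*

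(i) *If $m=2$ and $n\rho_n=o(n^{1/2})$, then $\mathbf A$ has the same distribution under $\mathbb P_0$ and $\mathbb P_1$.*

(ii) *If $n\rho_n=O(n^a)$ for some $a<\gamma_m$, then the total variation distance between the two distributions of $\mathbf A$ tends to zero.*

The distributions $F_0$ and $F_1$ do not depend on $n$. No number lies within less than $(d-d_K)/2$ of both targets, so we immediately obtain:

**Corollary 4.** *In either case of Theorem 3, every estimator $\check\Psi$, randomised or not, satisfies*
$$\liminf_{n\to\infty}\ \max_{\iota\in\{0,1\}}\mathbb P_\iota\Big(|\check\Psi-\Psi_{F_\iota}|\ge\frac{d-d_K}{2}\Big)\ge\frac12.$$
*The same holds for $\Psi_F^\circ$.*

For large $d$, this error is almost that of always reporting $d/2$.

The first ingredient of the proof is a random graph that has no short cycles, yet agrees exactly with an independent-edge graph on all small forests.

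**Proposition 5.** *Let $m\ge2$ and $n\rho=o(D_m(n))$. For all large $n$ there is a random bipartite graph $G$, with $n$ vertices on each side, such that*
$$\mathbb P(S\subseteq G)=\rho^{|S|}\,\mathbf 1\{S\text{ is a forest}\}$$
*for every set $S$ of at most $2m+1$ possible edges.*

In the probability of a short cycle, such a graph contributes with the opposite sign to a hidden bipartition. Mixing in one copy for each hidden sign therefore cancels the surplus of cycles of all lengths up to $K$ simultaneously. For $K=5$ nothing more is needed.

For larger $K$, subgraphs with overlapping cycles still have the wrong probabilities. We correct these by introducing dependence inside bounded clusters of edges. A further family of hidden signs carries the correction along paths that are too long to lie in such clusters.

## 6 HOW SHARP ARE THE THRESHOLDS?

Table 1 combines our results.

*Table 1: Conditions on $n\rho_n$ under $K$-wise independence. Here $\epsilon>0$ is arbitrary, and the lower bounds require $d$ to be a multiple of four exceeding $d_{2m+1}$.*

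| $K$ | no consistent estimator | central limit theorem |
|---|---|---|
| 2, 3 | every density | none |
| 4, 5 | $o(n^{1/2})$ | $\omega(n^{1/2})$ |
| 6, 7 | $O(n^{1/3-\epsilon})$ | $\omega(n^{1/3})$ |
| 8, 9 | $O(n^{1/5-\epsilon})$ | $\omega(n^{1/4})$ |
| 10, 11 | $O(n^{1/5-\epsilon})$ | $\omega(n^{1/5})$ |
| $2m,\ 2m+1$ with $m\ge2$ | $O(n^{\gamma_m-\epsilon})$ | $\omega(n^{1/m})$ |

Each fixed order of independence leaves a polynomial barrier. If the girth conjecture holds, the conjectured exponent $1/(2k+2)$ is optimal among all estimators under $(4k+4)$-wise independence. Conversely, an estimator consistent at degree $n^{1/4-\epsilon}$ under eight-wise independence, in every dimension, would disprove the girth conjecture for $m=4$.

The lower bounds concern the classes $\mathrm{DRDPG}_K$, and do not exclude better results under full independence. They show that any such result must use more about the noise than its joint moments of order at most $K$. We have not determined the thresholds for small $d$, and Theorem 1 does not cover the degree-free quantity.

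## A PROOFS

### A.1 NOTATION

Constants may depend on $m$, $d$ and the latent distributions, but not on $n$. The symbols $O_P$ and $o_P$ refer to ordinary boundedness and convergence in probability, and $\mathbf J$ is the all-ones matrix.

We identify a graph with its edge set, so $|S|$ counts edges. A graph is *leafless* if all its degrees are at least two, and a *bridge* is an edge on no cycle. Bipartite graphs have designated sides, which all maps preserve, and are also identified with their biadjacency matrices. For a bipartite graph $H$ and a matrix $\mathbf M$, put
$$\hom(H,\mathbf M)=\sum_\phi\prod_{uv\in H}\mathbf M_{\phi(u)\phi(v)},$$
where $\phi$ ranges over all maps of left vertices to rows and right vertices to columns.

Independent thinning with probability $p$ multiplies $\mathbb P(S\subseteq G)$ by $p^{|S|}$ and cannot increase total variation distance. Hence the conclusions of Theorem 3 and Proposition 5 at one density imply them at all smaller densities.

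### A.2 PROOF OF THEOREM 1

Write $\lambda=n\rho_n$.

**Proposition 6.** *Under the assumptions of Theorem 1 there are quantities $b_r=O_P(\lambda^{-r})$, not depending on $s$, such that for each fixed $s$*
$$f(\mathbf A^{(s)})=f(\mathbf P)+\sum_{r=1}^m b_rs^r+O_P\big((n\lambda)^{-1/2}+\lambda^{-(m+1)/2}\big).$$

*Proof.* By **A1**, compactness and the law of large numbers, with probability tending to one $\sigma_d(\mathbf P)\ge\lambda/C$ and the leading $d$ left and right singular vectors of $\mathbf P$ have entries $O(n^{-1/2})$. Condition on such positions, and put $\mathbf E=\mathbf A^{(s)}-\mathbb E\mathbf A^{(s)}$. Its entries are centred and $2m$-wise independent. For $i\ne j$ and fixed $r\ge2$,
$$\mathbb E\,\mathbf E_{ij}^r=s^{-1}\mathbf P_{ij}\big(1+O(\rho_n)\big).\tag{3}$$

*Moments.* A *chain* of length $l\ge1$ is a scalar $\mathbf u^\top\mathbf E_1\cdots\mathbf E_l\mathbf v$, where each $\mathbf E_i$ is $\mathbf E$ or $\mathbf E^\top$ and $\mathbf u,\mathbf v$ are among the singular vectors above. A product of $c$ chains of total length $j\le2m$ is a sum over $c$ walks, with weights $O(n^{-c})$.

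A term has nonzero mean only if it uses each of its entries at least twice. If the walks use $e'\le j/2$ distinct entries and their union has $c'\le c$ components, there are $O(n^{e'+c'})$ choices of indices. These terms therefore contribute
$$O(n^{c'-c}\lambda^{e'})\tag{4}$$
in absolute value, and the mean is $O(\lambda^{j/2})$.

If $j\le m$, the same count applies to the variance. There the two copies must share an entry, so their $2c$ walks have at most $2c-1$ components. The variance is thus $O(\lambda^j/n)$.

Counting closed walks in the same way gives $\mathbb E\,\mathrm{tr}(\mathbf E\mathbf E^\top)^m=O(n\lambda^m)$. Hence
$$\delta:=\max\{\|\mathbf E\|/\lambda,\ \lambda^{-1/2}\}=o_P(1).$$

*Expansion.* The matrices $\mathbf A^{(s)}$ and $\mathbf P/s+\mathbf E$ differ by a diagonal matrix of norm at most $\rho_n$. Their spectral gaps have order $\lambda$, so by the Davis–Kahan theorem their values of $f$ differ by $O_P(1/n)$.

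We use Theorem 1 of Xia (2021). Let $\mathbf H$ be symmetric with range projection $\boldsymbol\Pi$, and let $\mathbf Z$ be symmetric with norm less than half the smallest nonzero singular value of $\mathbf H$. Then the corresponding spectral projection of $\mathbf H+\mathbf Z$ is
$$\boldsymbol\Pi+\sum_{j\ge1}\ \sum_{a_0+\dots+a_j=j}\pm\,\mathbf R_{a_0}\mathbf Z\mathbf R_{a_1}\cdots\mathbf Z\mathbf R_{a_j}.$$
Here the $a_i$ are nonnegative integers that determine the sign, $\mathbf R_0=\mathbf I-\boldsymbol\Pi$, and $\mathbf R_a=(\mathbf H^+)^a$ for $a\ge1$.

Apply this to the Hermitian dilations of $\mathbf P/s$ and $\mathbf E$, and expand each $\mathbf R_a$ in singular vectors. With probability tending to one,
$$f(\mathbf P/s+\mathbf E)=f(\mathbf P)+\sum_{j\ge1}f_j,$$
where $f_j$ is $s^j$ times a sum of at most $C^j$ products of chains of total length $j$. The coefficients do not depend on $s$ or $\mathbf E$ and are bounded by $(C/\lambda)^j$.

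For $j\le m$, the variance bound gives $f_j-\mathbb Ef_j=O_P((n\lambda)^{-1/2})$. By (3) and (4), the terms of $\mathbb Ef_j$ with $e'$ distinct entries equal $s^{j-e'}$ times a quantity of order $\lambda^{e'-j}$ that does not depend on $s$. The error is $O(\rho_n\lambda^{e'-j})=O(1/n)$. Collecting the terms with $j-e'=r$ defines $b_r$.

For $j>m$, note that the bound on means gives
$$\|\mathbf E_1\cdots\mathbf E_l\mathbf v\|\le\kappa\lambda^{l/2}\qquad(l\le m)$$
for a common $\kappa=O_P(1)$ with $\kappa\ge1$. Using this at both ends, any chain of length $l$, divided by $\lambda^l$, is at most $\kappa^2\lambda^{-\min(l,2m)/2}\delta^{(l-2m)_+}$ in absolute value. Consequently
$$|f_j|\le(C\kappa^2)^j\lambda^{-(m+1)/2}\delta^{j-m-1}.$$
These bounds sum to $O_P(\lambda^{-(m+1)/2})$. □

*Proof of Theorem 1.* For $0\le r\le k$,
$$\sum_{s=1}^{k+1}(-1)^{s-1}\binom{k+1}{s}s^r=\mathbf 1\{r=0\}.$$
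Since $k+1\ge m/2$, Proposition 6 gives
$$\widehat\Psi_k-f(\mathbf P)=O_P\big((n\lambda)^{-1/2}+\lambda^{-m/2}\big)=o_P(n^{-1/2}).$$
The result follows from (1). □

### A.3 PROOF OF PROPOSITION 2

The functions $\mathbf 1\{\ell_i=\ell\}$ and $\mathbf 1\{\ell_i=\ell\}\xi_{iz}$ are mutually orthogonal. Formula (2) is a dot product whose sending coordinates are multiples of the four layer indicators and of the functions $\mathbf 1\{\ell_i=\ell\}\xi_{iz}$ with $z^+>0$ for even $\ell$ and $z^->0$ for odd $\ell$. The receiving coordinates are the same with $z^+$ and $z^-$ exchanged. Thus **A1** holds, and
$$d=4+2\#\{z:z^+>0\}+2\#\{z:z^->0\},\qquad\Psi_F=4+4\#\{z:z^+z^->0\}.$$
The expected degrees are constant, so $\Psi_F^\circ=\Psi_F$.

Let $v(z)\in\mathbb R^r$ list the monomials in $z^+,z^-$ of degrees $1$ to $K$. Then $r=\binom{K+2}{2}-1$ and $d_K=4+4r$. The partial derivatives of $v$, taken over all points of $(0,\infty)^2$, span $\mathbb R^r$, because a nonconstant polynomial has nonzero gradient somewhere. Hence the map $(z_1,\dots,z_r)\mapsto\sum_jv(z_j)$ on $(0,\infty)^{2r}$ is a submersion at some point. Its image therefore has an interior point $w$.

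Put $R=(d-d_K)/4$. Begin $\Lambda_0$ with $R$ copies each of $(t,0)$ and $(0,t)$, and begin $\Lambda_1$ with $R$ copies of $(t,t)$. For small $t>0$, each list can be completed by $r$ points of $(0,\infty)^2$ so that
$$\sum_{z\in\Lambda_0}v(z)=\sum_{z\in\Lambda_1}v(z)=w.\tag{5}$$
This gives (i).

For (ii), expand $\mathbb E\prod_{e\in S}h_e$ over assignments of a member of $\Lambda$ to each link. The expectation of the signs depends only on the induced partition of $S$. For a fixed partition, inclusion–exclusion writes the sum over distinct members of $\Lambda$ as a polynomial in the power sums (5). □

### A.4 PROOF OF PROPOSITION 5

Put $K=2m+1$ and $\lambda=n\rho$. By thinning we may assume $\lambda\to\infty$. The Moore bound gives $\lambda^m=o(n)$.

Define a linear functional on functions of $G\in\{0,1\}^{n\times n}$ by
$$\mathcal L\prod_{e\in S}G_e=\rho^{|S|}\mathbf 1\{S\text{ is a forest}\}.$$
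We must show that, up to degree $K$, it is an expectation.

Let $\mathcal T$ be the set of isomorphism classes of bipartite trees with between $1$ and $K$ edges, and put
$$\zeta_T(G)=\frac{\hom(T,G-\rho\mathbf J)}{n\lambda^{|T|/2}},\qquad\zeta=(\zeta_T)_{T\in\mathcal T},\qquad\zeta^*=\mathcal L\zeta.$$
Let $\mathcal P$ be the space of polynomials on $\mathbb R^{\mathcal T}$ of weighted degree at most $K$, where coordinate $T$ has weight $|T|$. This space is invariant under translation and scaling.

Finally, let $\bar\zeta_T$ count the side-preserving partitions of the vertices of $T$ whose quotient is a tree with every edge covered exactly twice.

**Proposition 7.** *We have $\zeta^*\to\bar\zeta$. Every subsequence has a further subsequence along which*
$$\mathcal L\,p\big(n^{1/2}(\zeta-\zeta^*)\big)\to\mathbb E\,p(Z)\qquad\text{for all }p\in\mathcal P,$$
*for some Gaussian vector $Z$ with nonsingular covariance.*

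*Proof.* Define cumulants under $\mathcal L$ by the moment–cumulant formula. Consider the joint cumulant of $n^{1/2}\zeta_{T_1},\dots,n^{1/2}\zeta_{T_c}$, with $e=\sum_i|T_i|\le K$, and expand it over maps of the trees.

A term vanishes if the union of the images is disconnected, since $\mathcal L$ factorises over vertex-disjoint graphs. It also vanishes if a bridge of the union is used exactly once, since adding a bridge never changes whether a subgraph is a forest.

Suppose the union has $e'$ edges and $e'+1-\beta$ vertices, and that $s$ edges are used once. Then $e'\le(e+s)/2$. Each term is $O(\rho^{e'})$ before normalisation, so these terms contribute
$$O\big(n^{1-c/2}\,n^{-\beta}\lambda^{s/2}\big).$$

If $\beta=1$, the $s$ edges lie on a cycle of even length, so $s\le2m$. If $\beta\ge2$, then $s\le2m+1$. In both cases $n^{-\beta}\lambda^{s/2}\to0$. If $\beta=0$, then $s=0$, and the term is the same as for independent $\mathrm{Bernoulli}(\rho)$ edges.

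For $c=1$, only doubled trees survive in the limit, so $\zeta^*\to\bar\zeta$. Cumulants with $c\ge3$ tend to zero. Those with $c=2$ differ by $o(1)$ from the entries of $\Sigma_n$, the covariance matrix of $n^{1/2}\zeta$ under independent edges. All entries of $\Sigma_n$ are bounded by the same count, since independence forces $s=0$.

It remains to bound $\Sigma_n$ below. Under independent edges, let $Z_T$ be the sum of $\prod_{e\in S}(G_e-\rho)$ over the copies $S$ of $T$, scaled to have unit variance. These variables are orthonormal. The matrix $C_{TT'}=\mathrm{Cov}(n^{1/2}\zeta_T,Z_{T'})$ is bounded, and vanishes unless $|T'|<|T|$ or $T'=T$. Its diagonal entries tend to $|\mathrm{Aut}(T)|^{1/2}$. Thus $C^{-1}$ is bounded, and Bessel's inequality gives $\Sigma_n\succeq CC^\top$. Now take a subsequence along which $\Sigma_n$ converges. □

For a real $q\times q$ matrix $\mathbf W$, write $t_T(\mathbf W)=q^{-|T|-1}\hom(T,\mathbf W)$ and $t=(t_T)_{T\in\mathcal T}$. The next result lets us move these densities in every direction around $\bar\zeta$.

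**Proposition 8.** *There are $q\in\mathbb N$, $\epsilon>0$ and a continuous map $x\mapsto\mathbf W(x)\in\mathbb R^{q\times q}$ on the closed ball $\mathcal B$ of radius $\epsilon$ about $\bar\zeta$, such that $\|t(\mathbf W(x))-x\|\le\epsilon/2$.*

*Proof.* Let $\mathbf W_q$ have independent uniform entries in $\{\pm q^{1/2}\}$, and use the expansion from the previous proof. Only connected unions with every edge used an even number of times contribute. It follows that $q^{1/2}(t(\mathbf W_q)-\bar\zeta)$ has mean $O(q^{-1/2})$ and bounded fourth moments. The same triangular argument bounds its covariance below for large $q$.

A nonnegative variable satisfies $\mathbb EX^2\le(\mathbb EX)^{2/3}(\mathbb EX^4)^{1/3}$. Hence no nonzero linear functional of $t(\mathbf W)-\bar\zeta$ is nonnegative for all square matrices $\mathbf W$. So $\bar\zeta$ is interior to the convex hull of finitely many points $t(\mathbf V_1),\dots,t(\mathbf V_r)$. By repeating rows and columns, we may give the $\mathbf V_i$ a common size. On a small ball $\mathcal B$, choose probability weights $\pi_i(x)$, affine in $x$, with $\sum_i\pi_i(x)t(\mathbf V_i)=x$.

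Divide $[0,1]$ into consecutive intervals of lengths $\pi_i(x)$. For $j\le M$, let $\mathbf V^j(x)$ be the average of the $\mathbf V_i$, weighted by the proportions of $[(j-1)/M,j/M]$ covered by these intervals. Let $\mathbf W(x)$ be block diagonal with blocks $M\mathbf V^j(x)$. It is continuous in $x$. Trees are connected and at most $r$ blocks are mixed, so
$$t(\mathbf W(x))=\frac1M\sum_{j=1}^Mt(\mathbf V^j(x))=x+O(1/M).$$
Take $M$ large. □

**Proposition 9.** *For large $n$ there is $N\in[n,2n]$ with the following property. For every positive integer $b\le D_m(n)/(2q)$, there is a bipartite graph $\mathbf B$ with no cycle of length at most $K$, whose sides each split into $q$ classes of size $N$, such that every vertex has exactly $b$ neighbours in each opposite class.*

*Proof.* Choose a prime $D\in[D_m(n)/2,D_m(n)]$, and a bipartite graph on $n$ vertices with $Dn$ edges and no cycle of length at most $2m$. The equations
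$$\sum_{e\ni v}x_e^{D-1}=0\quad\text{over }\mathbb F_D,\qquad\text{one for each vertex }v,$$
have total degree less than the number of variables. By the Chevalley–Warning theorem they have a nonzero solution. Its support is a nonempty subgraph with all degrees divisible by $D$.

Split each vertex of this subgraph into vertices of degree $D$. This creates no short cycle and leaves at most $n$ vertices on each side. Disjoint copies then give a $D$-regular bipartite graph with $N\in[n,2n]$ vertices on each side.

Decompose this graph into perfect matchings, and select $q$ disjoint groups of $b$ matchings, indexed by $\mathbb Z_q$. Join $(v,\alpha)$ to $(v',\alpha')$ when $vv'$ belongs to group $\alpha+\alpha'$. The degrees are as required. The projection $(v,\alpha)\mapsto v$ is injective on neighbourhoods, so there is no cycle of length at most $2m$. As the graph is bipartite, there is none of length $K$ either. □

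From now on we replace $n$ by $qN$, keeping $\rho$ fixed. This changes $\lambda=n\rho$ by a bounded factor, and the surplus vertices can be deleted at the end.

Take $b=\lceil(\lambda+C\lambda^{1/2})/q\rceil$, where $C$ bounds the entries of $\mathbf W(x)$ in absolute value. The hypothesis of Proposition 5 permits this choice. Let $G_x$ keep each edge of $\mathbf B$ between classes $\alpha$ and $\alpha'$ independently, with probability
$$\frac{\lambda+\lambda^{1/2}\mathbf W(x)_{\alpha\alpha'}}{qb}=1-O(\lambda^{-1/2}).$$

**Proposition 10.** *Uniformly in $x\in\mathcal B$, we have $\mathbb E\zeta(G_x)=t(\mathbf W(x))+O(\lambda^{-1/2})$. All joint cumulants of $n^{1/2}\zeta(G_x)$ of order at least two and total weight at most $K$ are $O(\lambda^{-1/2})$.*

*Proof.* Put $\bar{\mathbf B}=\mathbb EG_x-\rho\mathbf J$. On each pair of classes it has the form $\theta\mathbf B-\rho\mathbf J$ with $\theta\in[0,1]$, and has row sums $\lambda^{1/2}\mathbf W(x)_{\alpha\alpha'}/q$.

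Let $H$ be a connected bipartite multigraph with at most $K$ edges and a prescribed class for each vertex. Suppose $g$ of its edges carry $\mathbf B$ and the other $s$ carry $\bar{\mathbf B}$. Let $\Sigma(H)$ be the corresponding homomorphism sum. We claim that
$$\Sigma(H)=O(n\lambda^{g+s/2})\qquad\text{if }s\le2m.\tag{6}$$

First, the sum with one vertex pinned does not depend on where in its class that vertex is pinned. Indeed, after expanding $\bar{\mathbf B}$, it suffices to check this for homomorphisms of a connected graph into $\mathbf B$. Their images are trees. The number of embeddings of a rooted tree with prescribed classes and at most $K$ edges depends only on the tree and $b$, since locally injective maps are injective.

Suppose an edge carrying $\bar{\mathbf B}$ is a bridge separating $H_1$ from $H_2$. Then
$$\Sigma(H)=\Sigma(H_1)\Sigma(H_2)\,\lambda^{1/2}\mathbf W(x)_{\alpha\alpha'}/n,\tag{7}$$
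and (6) follows by induction. A single vertex has sum $N$.

If there is no such bridge, bound $|\bar{\mathbf B}|$ entrywise by $\mathbf B+\rho\mathbf J$ and expand. There are two kinds of term.

- If no edge carries $\rho\mathbf J$, the image of $H$ is a tree. None of its edges is covered solely by one of the $s$ edges, since that edge would be a bridge. The image thus has at most $g+s/2$ edges, giving $O(n\lambda^{g+s/2})$.
- If $j\ge1$ edges carry $\rho\mathbf J$, deleting them leaves at most $j$ components. The term is $O(n^j\lambda^{g+s-j}\rho^j)=O(\lambda^{g+s})$, which suffices because $\lambda^{s/2}\le n$.

This proves (6). Repeated use of (7) also gives
$$\hom(T,\bar{\mathbf B})=n\lambda^{|T|/2}\,t_T(\mathbf W(x)).$$

Now write $G_x-\rho\mathbf J=\bar{\mathbf B}+\boldsymbol\Xi$, where $\boldsymbol\Xi$ has independent centred entries. Expand a joint cumulant of $c\ge1$ tree sums with $e\le K$ edges in total. By the formula for cumulants of products (Leonov & Shiryaev, 1959), each term arises by partitioning the factors $\boldsymbol\Xi$ into groups that connect the $c$ trees, and taking the joint cumulant of each group.

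A group contributes only if it consists of at least two copies of one entry, so we may glue its edges together. On each pair of classes, the glued edge carries $\mathbf B$ times a constant of order $\lambda^{-1/2}$. A term with $g\ge1$ groups has $s\le e-2g$ other edges. By (6), it is $O(\lambda^{-1/2}n\lambda^{e/2})$. A term with no groups occurs only for $c=1$, and equals $\hom(T,\bar{\mathbf B})$. Normalising proves both assertions. □

*Proof of Proposition 5.* It suffices to construct $G$ for all large $n$ along each subsequence supplied by Proposition 7.

Fix $z\in\mathbb R^{\mathcal T}$. By Propositions 7, 8 and 10, the continuous map
$$x\mapsto x-\mathbb E\zeta(G_x)+\zeta^*+n^{-1/2}z$$
sends $\mathcal B$ into itself for large $n$. By Brouwer's theorem it has a fixed point. This gives a random subgraph $G^z$ of $\mathbf B$ for which $n^{1/2}(\zeta-\zeta^*)$ has mean exactly $z$. By Proposition 10,
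$$\mathbb E\,p\big(n^{1/2}(\zeta(G^z)-\zeta^*)\big)\to p(z)\qquad(p\in\mathcal P).$$

Let $\mathbf p$ be the vector of nonconstant monomials in $\mathcal P$. Since $Z$ has a density, $\mathbf p(Z)$ is supported on no hyperplane. Hence $\mathbb E\mathbf p(Z)$ is interior to the convex hull of finitely many points $\mathbf p(z_1),\dots,\mathbf p(z_r)$. Being interior is stable under small changes of all these points. For large $n$, some mixture $G$ of $G^{z_1},\dots,G^{z_r}$ therefore satisfies the exact identities
$$\mathbb E\,p(\zeta(G))=\mathcal L\,p(\zeta)\qquad(p\in\mathcal P).$$

If $H$ is a forest with at most $K$ edges, expanding $G=(G-\rho\mathbf J)+\rho\mathbf J$ writes $\hom(H,G)$ as $p(\zeta)$ with $p\in\mathcal P$. So $\mathbb E$ and $\mathcal L$ agree on it.

Moreover, $\hom(H,G)$ is the sum of the injective homomorphism counts of the quotients of $H$, with parallel edges merged. A quotient containing a cycle contributes zero under both functionals. By induction on the number of vertices, the functionals agree on the injective counts of all such forests. Permuting each side of $G$ uniformly at random completes the proof. □

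### A.5 PROOF OF THEOREM 3

We condition on the layers, which the two models share, and regard sets of links as undirected bipartite graphs. All bounds are uniform in the layers.

Let $\Lambda_*=\{1,\dots,K+1\}^2$. Give the nodes independent families of signs $\xi^0,\xi^1,\xi^*$ for the lists $\Lambda_0,\Lambda_1,\Lambda_*$, and define $h^0,h^1,h^*$ as in (2). Write $\mathbb E_\iota$ for expectation given $\xi^\iota$. The signs hidden from model $\iota$ are indexed by
$$\Gamma_\iota=\Lambda_{1-\iota}\sqcup\Lambda_*.$$

For functions on sets of at most $K$ links, define
$$(\alpha*\beta)(S)=\sum_{S'\subseteq S}\alpha(S')\beta(S\setminus S').$$
For a function $g$ on links, put $[g](S)=\prod_{e\in S}g_e$. Then $[g]*[g']=[g+g']$, and $[g](\alpha*\beta)=([g]\alpha)*([g]\beta)$.

Let $\mathsf a$ be the indicator of forests, and put $\varphi=[-1]*\mathsf a$, so that $\mathsf a=[1]*\varphi$. The function $\varphi$ is the flow polynomial evaluated at zero. Directly from its definition:

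- it vanishes on graphs with a bridge, and equals $-1$ on a cycle;
- it is unchanged by subdividing an edge;
- it is multiplicative over two graphs that share at most one vertex.

Let $\Phi$ be the convolution of the functions $[z]\varphi$ over $z\in\Gamma_0$.

A *handle* of a graph $S$ is a walk $v_0v_1\dots v_t$ with distinct edges, in which $v_0,\dots,v_{t-1}$ are distinct and which contains every edge of $S$ meeting $v_1,\dots,v_{t-1}$. It is a path, a cycle, or a path ending in a cycle. It is *long* if $t>m$.

A graph is *tame* if it is nonempty, connected and leafless, has at most $K$ edges, and has no long handle. A leafless subgraph containing the first edge of a handle contains the whole handle. If the handle is a path or a cycle, the same is true of each of its edges. For a long handle, these edges therefore lie in no tame subgraph.

We will attach a correction $u(H)$ to each tame graph $H$. It will be an *even* function of the signs on $H$: for each $z$, reversing all the $\xi_{iz}$ together leaves it unchanged. Let $U(S)$ be the sum of $\prod_ju(H_j)$ over the partitions of $S$ into tame graphs $H_j$, with $U(\emptyset)=1$. Put
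$$N_\iota=[h^{1-\iota}+h^*]*\Phi*U,\qquad M_\iota=\mathbb E_\iota N_\iota.$$

**Proposition 11.** *There are even functions $u(H)$, bounded in terms of $m$ and $d$, such that $M_0(S)=M_1(S)=0$ whenever $1\le|S|\le K$.*

*Proof.* Three facts hold for any choice of even functions.

(a) $M_\iota$ is multiplicative over connected components, since tame graphs are connected and different nodes have independent signs.

(b) $M_\iota(S)=0$ if $S$ has a bridge that lies in no tame subgraph of $S$. In a nonzero term of $N_\iota(S)$, this bridge $e=(i,j)$ must contribute $z_e\xi_{iz}\xi_{jz}$ for some $z\in\Gamma_\iota$. Reversing that sign on one side of the bridge negates the term.

(c) $M_\iota(S)=0$ if $S$ has a long handle $Q$ that is a cycle. In this case $N_\iota(S)=N_\iota(Q)N_\iota(S\setminus Q)$. Averaging over the hidden signs at $v_1,\dots,v_{t-1}$ turns $N_\iota(Q)$ into
$$\sum_{z\in\Gamma_\iota}[z](Q)-\sum_{z\in\Gamma_0}[z](Q),$$
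which is zero by (5).

Consider a connected graph $S$ that is not tame and is not covered by (b) or (c). It is leafless, and its long handles are paths. Extend one through vertices of degree two to a maximal path $Q$. The ends of $Q$ are distinct and have degree at least three, and its edges are not bridges. Thus $H=S\setminus Q$ is connected and leafless. It has at most $m$ edges, so it is tame.

Call such a graph $S=H\cup Q$ *eared*. The path $Q$ is unique, because any two long paths in $S$ share an edge. It remains to treat tame and eared graphs.

*Order of construction.* Assign stage $2|S|$ to a tame graph $S$, and stage $2|H|+1$ to an eared graph $H\cup Q$. Every proper tame or eared subgraph has an earlier stage. This is immediate when $S$ is tame. When $S=H\cup Q$, such a subgraph either lies in $H$ and is tame, or contains $Q$ and is eared with a smaller tame part.

Write $u(H)=u'(H)+u''(H)$, with both parts initially zero. We choose $u'(H)$ at stage $2|H|$. We choose $u''(H)$ at stage $2|H|+1$, with mean zero over $\xi^*$.

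No choice changes $M_\iota$ on a graph of an earlier stage. Indeed, $u''(H)$ enters $N_\iota(H)$ additively and averages to zero, while $N_\iota(H\cup Q)$ involves only corrections on subgraphs of $H$.

Suppose the earlier stages are complete, and let $S$ belong to the current stage. Then $M_\iota$ vanishes on the nonempty proper subsets of $S$. Taking expectations in the identity $[h^0]*N_0=[h^1]*N_1$ gives
$$\mathbb E[h^0](S)+\mathbb EM_0(S)=\mathbb E[h^1](S)+\mathbb EM_1(S).$$
By Proposition 2(ii), $M_0(S)$ and $M_1(S)$ have a common mean $\mu$. Since $\xi^0$ and $\xi^1$ are independent, the even function $r(S)=\mu-M_0(S)-M_1(S)$ satisfies
$$\mathbb E_\iota\, r(S)=-M_\iota(S),\qquad\iota=0,1.\tag{8}$$

*Tame graphs.* Set $u'(S)=r(S)$. By (8), both $M_0(S)$ and $M_1(S)$ become zero.

*Eared graphs.* Let $S=H\cup Q$, where $Q$ has ends $v,v'$. In a nonzero term of $N_\iota(S)$, either all of $Q$ is assigned to a single factor $[z]\varphi$, or all of it is assigned to $[h^{1-\iota}+h^*]$. In the second case, averaging over the interior vertices of $Q$ gives
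$$\sum_{z\in\Gamma_\iota}[z](Q)\,\xi_{vz}\xi_{v'z}.\tag{9}$$
Recall that $\varphi$ is unchanged by subdivision. It follows that $r(S)$ is a function of $\xi^0,\xi^1$ on $H$, and depends on $Q$ only through its ends and the monomial $[z](Q)=(z^+)^i(z^-)^j$.

The monomials of degree at most $K$ are linearly independent on the grid $\Lambda_*$. Hence there are coefficients $c_{vv'z}$, bounded linear combinations of the functions $r(H\cup Q)$, such that
$$\sum_{z\in\Lambda_*}c_{vv'z}\,[z](Q)=r(H\cup Q)$$
simultaneously for all eared graphs $H\cup Q$ with these ends. Take the coefficients to be zero if there is no such graph, and set
$$u''(H)=\sum_{\{v,v'\}}\ \sum_{z\in\Lambda_*}c_{vv'z}\,\xi_{vz}\xi_{v'z},$$
where the outer sum is over pairs of distinct vertices of $H$.

This function is even and has mean zero over $\xi^*$. By (9) and the orthogonality of products of signs, it adds $\mathbb E_\iota r(S)$ to $M_\iota(S)$. By (8), the result is zero.

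There are boundedly many stages, so the corrections are bounded as claimed. □

Put $\rho=\rho_n/2$ and $\sigma_e=\sum_{z\in\Gamma_0}z_e$, and define
$$w=\frac{[1-\eta\sigma+\eta(h^0+h^1+h^*)]*([\eta]U)}{[1-\eta\sigma]}.$$
Uniformly over the signs and over $|S|\le K$, we have $w(S)=1+O(\eta)$. Fix $\eta$, depending only on $m$ and $d$, so that $\eta\sigma_e\le1/2$ and $1/2\le w\le2$.

**Proposition 12.** *Let $\rho_n=n^{a-1}$ with $0<a<1/m$, and fix $L\in\mathbb N$. For large $n$, given the signs, there is a random set of links $G$ such that*
$$\mathbb P(S\subseteq G)=\rho^{|S|}w(S)+O(\varepsilon_n),\qquad\varepsilon_n=n^{2-(1/m-a)L},$$
*for all $|S|\le K$. The implied constant may depend on $L$, but not on the signs.*

*Proof.* Put $p=1/(8L)$, and let $G'$ contain each link independently with probability $\rho/p$. Join two edges of $G'$ if they lie in a common tame subgraph of $G'$, and call the resulting connected classes *clusters*.

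We first show that large clusters are unlikely. A cluster with more than $L$ edges contains a graph with between $L$ and $L+K$ edges that is built from one edge by successively adding tame graphs, each sharing an edge with what came before.

Suppose that adding $H$ contributes $t\ge1$ edges and $v$ vertices. Then $t\le2m$. Delete the old edges of $H$ and identify its old vertices. The result is a connected multigraph with $t$ edges and $v+1$ vertices, in which every new vertex has degree at least two. Hence $t-v\ge1$. If $t-v=1$, the new edges form a handle of $H$, so $t\le m$. In all cases $t\le m(t-v)$, that is, $v\le(1-1/m)t$.

A graph with $j$ edges built in this way therefore has at most $2+(1-1/m)j$ vertices. Its expected number of copies in $G'$ is $O(n^{2-(1/m-a)j})$. There are boundedly many such graphs with $L\le j\le L+K$. So, outside an event of probability $O(\varepsilon_n)$, all clusters have at most $L$ edges. On the exceptional event put $G=\emptyset$.

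Otherwise, independently in each cluster $\mathcal C$, retain the subset $R$ with probability
$$\pi(R)=\sum_{R\subseteq S\subseteq\mathcal C,\ |S|\le K}(-1)^{|S\setminus R|}p^{|S|}w(S).$$
This is zero when $|R|>K$. When $|R|\le K$,
$$\pi(R)\ge p^{|R|}\Big(\tfrac12-2\big((1+p)^L-1\big)\Big)>0.$$
Möbius inversion gives $\sum_{R\supseteq S}\pi(R)=p^{|S|}w(S)$ for $|S|\le K$. Taking $S=\emptyset$ shows that $\pi$ is a probability distribution.

For $S\subseteq G'$, every tame subgraph of $S$ lies in one cluster, so $w(S)=\prod_{\mathcal C}w(S\cap\mathcal C)$. Thus $S$ is retained with probability $p^{|S|}w(S)$. Averaging over $G'$ proves the claim. □

*Proof of Theorem 3.* In case (i) there are no tame graphs: the only leafless bipartite graph with between one and five edges is the four-cycle, which is a long handle. So $w(S)=\prod_{e\in S}w(\{e\})$. Drawing links independently with probabilities $\rho w(\{e\})$ then gives a set $G$ with $\mathbb P(S\subseteq G)=\rho^{|S|}w(S)$ exactly. Put $\varepsilon_n=0$ in this case.

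In case (ii), by increasing $a$ and thinning, we may assume that $\rho_n=n^{a-1}$ with $0<a<\gamma_m\le1/m$. Take $G$ from Proposition 12, with $L$ so large that $n^{3K}\varepsilon_n\to0$.

In both cases $n\rho=o(D_m(n))$. For each $z\in\Gamma_0$, let $G_z$ be a copy of the graph in Proposition 5, restricted to the links and independent of everything else.

Independently colour each link $e$ with $z\in\Gamma_0$ with probability $\eta z_e$, leaving it uncoloured with probability $1-\eta\sigma_e$. A link of colour $z$ is an edge of $\mathbf A$ if it belongs to $G_z$. An uncoloured link is an edge if it belongs to $G$.

Given all the signs, $\mathbb P(S\subseteq\mathbf A)$ is, up to $O(\varepsilon_n)$, equal to $\rho^{|S|}$ times the convolution of $[1-\eta\sigma]w$ with the functions $[\eta z]\mathsf a$. Since $[\eta z]\mathsf a=[\eta z]*([\eta z]\varphi)$, for either $\iota$ we obtain
$$\mathbb P(S\subseteq\mathbf A\mid\xi^0,\xi^1,\xi^*)=\rho^{|S|}\Big([1+\eta h^\iota]*([\eta]N_\iota)\Big)(S)+O(\varepsilon_n).$$
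Apply $\mathbb E_\iota$ and Proposition 11. With $P_e=\rho(1+\eta h^\iota_e)$, which is the edge probability (2) of model $\iota$, this gives
$$\mathbb P(S\subseteq\mathbf A\mid\xi^\iota)=\prod_{e\in S}P_e+O(\varepsilon_n),\qquad|S|\le K.\tag{10}$$

In case (i), (10) is exact. It determines the joint law of any $K$ entries, and its right-hand side depends only on the positions of model $\iota$. Pairing the same $\mathbf A$ with either set of positions therefore gives the required laws.

In case (ii) we remove the error. Let $\nu$ be the law of $\mathbf A$ given $\xi^\iota$, and let $\nu_0$ be the product law with probabilities $P_e$. The functions
$$\chi_S=\prod_{e\in S}\frac{\mathbf A_e-P_e}{\sqrt{P_e(1-P_e)}}$$
are orthonormal under $\nu_0$. For large $n$ we have $P_e(1-P_e)\ge1/n$. Hence, for $1\le|S|\le K$, we have $|\chi_S|\le n^{K/2}$ and, by (10), $\nu(\chi_S)=O(n^{K/2}\varepsilon_n)$. Put
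$$g=\sum_{1\le|S|\le K}\nu(\chi_S)\chi_S,\qquad\delta=\|g\|_\infty=O(n^{3K}\varepsilon_n)=o(1).$$
Then
$$\nu'=\frac{\nu+(\delta-g)\nu_0}{1+\delta}$$
is a probability law, and $\nu'(\chi_S)=0$ for $1\le|S|\le K$. It is therefore exactly $K$-wise independent with marginals $P_e$. Its total variation distance from $\nu$ is at most $\delta$.

Define $\mathbb P_\iota$ by using $\nu'$ as the conditional law of $\mathbf A$. Both resulting distributions of $\mathbf A$ are within $o(1)$ of the single distribution constructed above, which proves (ii). □
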